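\documentclass[10pt]{article}
\usepackage[a4paper,margin=32mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Gradient Methods with Alignment Approach the Optimal Krylov Convergence Factor with an Adaptive Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alignment methods MGC and SDC alternate $d_1$ minimal gradient or steepest descent steps with $d_2$ repetitions of a Yuan-type steplength. We ask whether a choice of these two lengths alone can give them the worst-case convergence factor of Krylov methods. For every fixed $d_1$, long constant phases fail: as $d_2\to\infty$, three-dimensional examples have the factor $(\kappa-1)/(\kappa+1)$ of steepest descent. If instead a scalar test ends the first phase, the factor can be brought arbitrarily close to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, for every starting point and with constants independent of the dimension. When the spectrum lies in several intervals, the same method approaches the optimal Krylov factor of their union, without locating the gaps. Drawing $d_1$ at random gives the same factor almost surely. The proofs rest on a minimum principle, which bounds the gradient by the smallest value of a smoothed residual polynomial.
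\end{abstract}

\section{Introduction}

Let $A\in\mathbb R^{N\times N}$ be symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_N$ and condition number $\kappa=\lambda_N/\lambda_1$. We solve $Ax=b$ by the gradient iteration
\[
x_{n+1}=x_n-\alpha_ng_n,\qquad g_n=Ax_n-b,
\]
so that $g_{n+1}=(I-\alpha_nA)g_n$. Put $\langle u,v\rangle=u^\intercal Av$, let $\|\cdot\|$ be the associated norm, and define
\[
a_n=\frac{\langle Ag_n,g_n\rangle}{\|g_n\|^2},\qquad
\sigma_n=\frac{\|(A-a_nI)g_n\|}{\|g_n\|}.
\]
The minimal gradient (MG) steplength is $1/a_n$. After an MG step, the Yuan-type steplength \cite{Yuan,DY} is $\alpha_n^{\rm Y2}=1/y_n$, where
\[
y_n=\tfrac12\Big(a_{n-1}+a_n+\sqrt{(a_{n-1}-a_n)^2+4\sigma_{n-1}^2}\Big).
\]
Zou and Magoul\`es \cite{ZM} combined the two into the alignment method
\[
\alpha_n^{\rm MGC}=\begin{cases}
1/a_n,& n\bmod(d_1+d_2)<d_1,\\
1/y_n,& n\bmod(d_1+d_2)=d_1,\\
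\alpha_{n-1}^{\rm MGC},&\text{otherwise}.
\end{cases}
\]
With the Euclidean inner product, the same formulas give steepest descent and the SDC method of \cite{SDC}. Our proofs use only the self-adjointness of $A$, so they cover both cases. Converting a bound on $\|g_n\|/\|g_0\|$ to the Euclidean norm costs at most a factor $\sqrt\kappa$.

In the experiments of \cite{ZM}, MGC competes with the conjugate gradient method. That paper also calls for an adaptive choice of $d_1,d_2$, and notes that the distribution of eigenvalues is not available for the purpose. This suggests a question: \emph{can the phase lengths alone make MGC converge as fast as a Krylov method?} For spectra in a finite union $K\subset(0,\infty)$ of nondegenerate compact intervals, the benchmark is \cite{DTT}
\[
\rho_K=\lim_{n\to\infty}\Big(\min_{\deg P\le n,\ P(0)=1}\ \max_{K}|P|\Big)^{1/n}.
\]
It equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for $K=[\lambda_1,\lambda_N]$, and it is smaller when $K$ has gaps.

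The guarantees that we know for such steplengths are far from this benchmark. The $R$-linear convergence of MGC and SDC follows from Property~A of \cite{Dai}, which gives no acceleration. The worst-case factor of the Barzilai--Borwein method is $1-\Theta(1/\kappa)$ \cite{LS,YY}. Gu \cite{Gu} recently proved doubly exponential convergence of cyclic steepest descent. That result holds for almost every starting point, and it requires a cycle longer than half the number of distinct eigenvalues. Zhou, Gu and Yuan \cite{ZGY} set phase lengths from the uncertainty of Ritz values and prove $R$-linear convergence.

Accelerated rates are known when the distribution of the steplengths is imposed. One may use Chebyshev or arcsine points on an estimated spectral interval \cite{Gonzaga,ZPB}, or Leja points of a given or estimated set \cite{Reichel,CR}. A Leja point maximizes the modulus of the current residual polynomial on that set. MGC stores neither a set nor a polynomial. We show that its Yuan steps nevertheless act like Leja points, provided that they are taken at suitable moments.

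Section~\ref{s2} identifies these moments and shows that a fixed schedule can miss them forever. Section~\ref{s3} defines variants without a fixed schedule. Section~\ref{s4} proves that the factor $\rho_K$ is approached (Theorem~\ref{green}) and gives explicit complexity bounds (Theorem~\ref{rate}). Section~\ref{s5} discusses what remains open.

\section{Spectral analysis of the Yuan step}\label{s2}

Arithmetic is exact throughout. We assume $g_n\ne0$, since all upper bounds are trivial after termination. Fix a tolerance $0<\tau\le1/25$ and put
\[
p=1+\tau^{-2}\log\kappa,\qquad W(y)=[(1-2\tau)y,\,(1+2\tau)y].
\]
If $g_n$ results from an MG step, we call the index $n$ \emph{settled} when
\begin{equation}\label{test}
\sigma_n^2-\sigma_{n-1}^2\le\tau^2y_n^2 .
\end{equation}
The next lemma is a quantitative use of Akaike's observation \cite{Akaike} that $\sigma_n$ is nondecreasing.

\begin{lemma}\label{settle}
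Along any run of consecutive MG steps, the following statements hold.
\begin{enumerate}
\item[(a)] $a_n\le y_n\le\lambda_N$ and $\sigma_n\ge\sigma_{n-1}$.
\item[(b)] At most $p-1$ steps end at an unsettled index.
\item[(c)] If $n$ is settled and $\Pi$ is the spectral projector of $A$ for $W(y_n)$, then $\|\Pi g_j\|^2\ge\frac38\|g_j\|^2$ for some $j\in\{n-1,n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $a_{n-1}g_n=-(A-a_{n-1}I)g_{n-1}$, the vectors $q=g_{n-1}/\|g_{n-1}\|$ and $q'=-g_n/\|g_n\|$ are orthonormal, and
\[
Aq=a_{n-1}q+\sigma_{n-1}q',\qquad Aq'=\sigma_{n-1}q+a_nq'+h,\qquad h\perp q,q'.
\]
Thus $\sigma_n^2=\sigma_{n-1}^2+\|h\|^2$, and $y_n$ is the larger Ritz value of $A$ on $\operatorname{span}\{q,q'\}$. This proves (a).

The two Ritz values differ by at least $2\sigma_{n-1}$, so $y_n\ge\lambda_1+2\sigma_{n-1}$. The quantity $E_n=\lambda_1^2+4\sigma_n^2$ is nondecreasing. It lies in $[\lambda_1^2,\lambda_N^2]$, because $2\sigma_n\le\lambda_N-\lambda_1$. At an unsettled index,
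\[
E_n>E_{n-1}+4\tau^2y_n^2\ge(1+4\tau^2)E_{n-1}\ge e^{2\tau^2}E_{n-1},
\]
which gives (b).

For (c), let $v=c_1q+c_2q'$ be a unit Ritz vector for $y_n$. Then $\|(A-y_nI)v\|=|c_2|\,\|h\|\le\tau y_n$, and hence $\|(I-\Pi)v\|\le1/2$. The Cauchy--Schwarz inequality yields $\frac34\le\|\Pi v\|^2\le\|\Pi q\|^2+\|\Pi q'\|^2$.
\end{proof}

Lemma~\ref{settle} bounds the number of unsettled indices but says nothing about their position. A small component may emerge just as the MG phase ends and place $y_n$ in a spectral gap. This can happen in every cycle.

\begin{theorem}\label{slow}
Fix $d_1\ge1$. For every $d_2$ above a threshold depending only on $d_1$, and every $\kappa>1$, there are a $3\times3$ system of condition number $\kappa$ and a starting point for which MGC satisfies
\[
R:=\lim_{n\to\infty}\|g_n\|^{1/n}\ge\exp\Big(-\frac{35d_1}{\kappa-1}\Big).
\]
For fixed $\kappa$, these examples have $R\to(\kappa-1)/(\kappa+1)$ as $d_2\to\infty$.
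\end{theorem}

\begin{proof}
Let $\epsilon=1/d_2$, $\xi=(0,\epsilon,1)$ and $A=I+(\kappa-1)\operatorname{diag}(\xi)$. We describe a gradient by the squared norms $w=(w_1,w_2,w_3)$ of its components, up to a common factor. Write each reciprocal steplength as $1+(\kappa-1)r$, and call $r$ the root of the step. The step multiplies component $i$ by
\begin{equation}\label{mult}
\frac{(\kappa-1)(r-\xi_i)}{1+(\kappa-1)r}.
\end{equation}
The MG root is the $w$-weighted mean of $\xi$. Both it and the Yuan root are independent of $\kappa$.

We construct the MG phase backwards. Positive weights $w'$ have the MG predecessor $w_i=w_i'/(\xi_i-r)^2$ whenever
\begin{equation}\label{sec}
\sum_i\frac{w_i'}{\xi_i-r}=0 .
\end{equation}
This equation has a lower root in $(0,\epsilon)$ and an upper root in $(\epsilon,1)$, both continuous in $w'$. Prescribe the weights at the end of the phase to be
\[
(c,\,1-c,\,v),\qquad (c,v)\in[1/30,\,1/2]\times[1/2,\,2].
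\]
All estimates below are uniform on this rectangle as $\epsilon\to0$. By \eqref{sec}, the lower root is $\epsilon(c+O(\epsilon))$. The corresponding predecessor is proportional to $(c',1-c',v')$, with $c'=1-c+O(\epsilon)$ and $v'=\Theta(\epsilon^2v)$. Its mean and standard deviation are $O(\epsilon)$. The Yuan root at the end of the phase is therefore
\[
r_*=\frac{v}{1+v}+O(\epsilon).
\]

Let $k$ be the largest odd integer not exceeding $d_1$, and go back $k$ steps by lower roots. After division by $\epsilon$, these roots tend to $c,1-c,c,\dots,c$. If $d_1$ is even, go back once more by the upper root $r$. At that stage $w_1'+w_2'=1$ and $w_3'=\Theta(\epsilon^{2k})$. Equation \eqref{sec} gives $(r-\epsilon)w_3'\le1-r\le rw_3'$, so $1-r=\Theta(\epsilon^{2k})$.

Let $r_1,\dots,r_{d_1}$ be the MG roots so obtained, and put $Q(t)=(t-r_*)^{d_2}\prod_j(t-r_j)$. Then
\begin{align*}
F_1(c,v)&:=\log\Big|\frac{Q(\epsilon)}{Q(0)}\Big|=\log\frac{1-c}{c}-\frac{1+v}{v}+o(1),\\
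F_2(c,v)&:=\epsilon\log\Big|\frac{Q(1)}{Q(0)}\Big|=-\log v+o(1).
\end{align*}
For small $\epsilon$, the function $F_1$ is positive at $c=1/30$, since $\log29>3$, and negative at $c=1/2$. Likewise $F_2$ is positive at $v=1/2$ and negative at $v=2$. By the Poincar\'e--Miranda theorem they have a common zero. There $|Q(0)|=|Q(\epsilon)|=|Q(1)|$, so a full cycle reproduces the initial weights up to scale.

By \eqref{mult}, $R$ is the geometric mean over one cycle of
\[
\frac{(\kappa-1)r}{1+(\kappa-1)r}\ge\exp\Big(-\frac1{(\kappa-1)r}\Big).
\]
For small $\epsilon$ we have $1/r_j\le31d_2$ and $1/r_*\le4$, which gives the first claim. As $d_2\to\infty$, the MG steps contribute $O(d_2^{-1}\log d_2)$ to $\log R$. Moreover $F_2=0$ forces $v\to1$ and $r_*\to1/2$. This gives the second claim.
\end{proof}

\section{Alignment methods without a fixed schedule}\label{s3}

We keep the steplengths of MGC and change the moment at which the constant phase begins. A cycle of \emph{MGC with switch} (MGCS) reads as follows.
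\begin{enumerate}
\item Take MG steps until one of them ends at an index $n$ satisfying \eqref{test}.
\item Take $d_2$ steps of length $1/y_n$.
\end{enumerate}
By Lemma~\ref{settle}, the first phase has at most $p$ steps. The test needs $A^2g_n$. Since $Ag_{n+1}=Ag_n-\alpha_nA^2g_n$, one matrix-vector product per iteration and a fixed number of vectors and scalars still suffice. The idea of a switch comes from the original alignment method \cite{SDA}, which waits for its auxiliary steplength to stabilize. It is omitted in \cite{ZM}. The test \eqref{test} differs from that one in that it bounds a Ritz residual.

Since unsettled indices are few, they can also be avoided by chance. In \emph{randomized MGC} (MGCR) there is no test. At each cycle, $d_1$ is drawn independently and uniformly from $\{1,\dots,\lceil\sqrt{d_2}\rceil\}$.

Finally, \emph{MGC with probing} (MGCP) uses the MG phase only to find a steplength. Suppose that a cycle starts at $x_k$. If $\sigma_k\le\tau a_k$, set $y=a_k$. Otherwise run MG from $x_k$ to the first settled index, let $y$ be the Yuan value there, and discard these MG iterates. Then take $d_2$ steps of length $1/y$ from $x_k$. The discarded steps are not counted in the index $n$, but they are counted in the cost.

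\section{Convergence analysis}\label{s4}

Divide the spectrum into bands $[\lambda_1e^{i\tau},\lambda_1e^{(i+1)\tau})$. At most
\[
m=1+\tau^{-1}\log\kappa
\]
bands contain eigenvalues. Choose one eigenvalue in each of them, and let $Z$ be the set of these representatives. For $z\in Z$, let $\Pi_z$ be the spectral projector for the band of $z$.

\begin{definition}[Property L]
Let $d\ge1$ and $\beta\ge0$. A gradient iteration has Property~L if its steps are divided into consecutive groups, some of them marked as \emph{aligned}, as follows. Each group consists of at most $d$ steps of a common length $1/y$, with $y\in[\lambda_1,\lambda_N]$. If the group starts at index $k$, then:
\begin{enumerate}
\item[(L1)] the projection of $g_k$ on the eigenvalues $\lambda\le5y/4$ has norm at least $e^{-\beta}\|g_k\|$;
\item[(L2)] if the group is aligned, it has a \emph{target} $z\in Z$ whose band meets $W(y)$ and satisfies $\|g_j\|\le e^\beta\|\Pi_zg_j\|$. Here either $j=k$, or $j=k-1$ and the preceding group is a single unaligned step.
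\end{enumerate}
We denote by $n'$ the number of unaligned steps among the first $n$.
\end{definition}

\begin{lemma}\label{prop}
MGCS and MGCR have Property~L with $d=d_2$ and $\beta=\log4$, the aligned groups being the constant phases that start at settled indices. For MGCS, $n'\le p(1+n/d_2)$. MGCP has Property~L with $d=d_2$, $\beta=\log4+p\log(\kappa/\tau)$ and $n'=0$.
\end{lemma}

\begin{proof}
For the first two methods, the groups are the single MG steps and the constant phases. All have $y\ge a_k$. By Markov's inequality, the eigenvalues $\lambda\le5y/4$ carry at least one fifth of $\|g_k\|^2$, which gives (L1). The logarithmic length of $W(y)$ is less than $5\tau$, so $W(y)$ meets at most six bands. At a settled index, Lemma~\ref{settle}(c) shows that one of them carries at least $1/16$ of $\|g_j\|^2$. This is (L2). The first $n$ steps meet at most $1+n/d_2$ cycles, which gives the bound on $n'$.

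For MGCP, the groups are the constant phases. If $\sigma_k\le\tau a_k$, then $W(a_k)$ carries at least $3/4$ of $\|g_k\|^2$, and (L2) follows with $j=k$. Otherwise every value of $\sigma$ in the probe exceeds $\tau\lambda_1$. Each probing step maps the normalized gradient $q$ to $-(A-aI)q/\sigma$, so it multiplies $\|\Pi_zq\|$ by at most $\kappa/\tau$. After at most $p$ such steps, $\|\Pi_zq\|\ge1/4$ for some band meeting $W(y)$. Hence (L2) again holds with $j=k$. This band lies below $e^\tau(1+2\tau)y\le5y/4$, so (L1) follows.
\end{proof}

We first need a bound of steepest descent type. Its proof is the induction of \cite{Raydan,Dai}, carried out on bands rather than on individual eigenvalues.

\begin{lemma}\label{stab}
Assume Property~L, and let $D_1=m(\beta+d\log(2\kappa))$. If a group starts at $j\le n$, then
\[
\|g_n\|\le\exp\Big(D_1-\frac{\lambda_1}2\sum_{l=j}^{n-1}\alpha_l\Big)\|g_j\| .
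\]
\end{lemma}

\begin{proof}
Let $S_i(n)$ be the norm of the projection of $g_n$ on the lowest $i$ nonempty bands, multiplied by $\exp(\frac{\lambda_1}2\sum_{l=j}^{n-1}\alpha_l)/\|g_j\|$. Then $S_0=0$ and $S_i(j)\le1$. With $C=e^\beta(2\kappa)^d$, we show by induction on $i$ that $S_i(n)\le C^i$ for all $n\ge j$.

Take a group of steplength $1/y$ starting at $k\ge j$. Suppose that all eigenvalues in the $i$th band are at most $3y/2$. On the lowest $i$ bands we then have
\[
|1-\lambda/y|\le\max\{1-\lambda_1/y,\,1/2\}\le e^{-\lambda_1/(2y)},
\]
so $S_i$ does not increase during the group. In the other case, all eigenvalues from the $i$th band upwards exceed $\frac32e^{-\tau}y>\frac54y$. By (L1), $S_i(k)\le e^\beta S_{i-1}(k)$. Each step multiplies $S_i$ by at most $\kappa\sqrt e\le2\kappa$, so $S_i\le C^i$ throughout the group. This completes the induction, and the last band gives the claim.
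\end{proof}

For $u:[0,\infty)\to\mathbb R$ and $0\le l\le t\le r$ with $l<r$, we measure the failure of concavity by
\[
\Delta u(l,t,r)=\frac{r-t}{r-l}\,u(l)+\frac{t-l}{r-l}\,u(r)-u(t).
\]
The next lemma shows that truncation prevents this defect from accumulating. The idea of enclosing a point between two others, and moving an endpoint to a root that falls between them, is adapted from the work of Andrievskii and Nazarov \cite{AN} on Lebesgue constants of Leja points.

\begin{lemma}\label{conc}
Let $B,\beta\ge0$, and suppose that for all such triples
\begin{equation}\label{defect}
\Delta u(l,t,r)\le(\beta+B)\,\#\big(Z\cap(l,r)\big).
\end{equation}
Let $z\in Z$, and let $\psi$ be concave on $[0,z]$ and on $[z,\infty)$, with $\Delta\psi\le B$ everywhere. Then $\min\{u,\,u(z)+\beta\}+\psi$ also satisfies \eqref{defect}.
\end{lemma}

\begin{proof}
Put $M=u(z)+\beta$ and $\bar u=\min\{u,M\}$. Note that $\Delta\psi(l,t,r)\le0$ if $z\notin(l,r)$. If $\bar u(t)=M$, then $\Delta\bar u(l,t,r)\le0$, and the claim follows. We may thus assume $\bar u(t)=u(t)$. Then $\Delta\bar u(l,t,r)\le\Delta u(l,t,r)$, which settles the case $z\notin(l,r)$.

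Now let $z\in(l,r)$, and suppose that $t\le z$; the other case is symmetric. Put $\theta=(r-t)/(r-l)$ and $\theta'=(z-t)/(z-l)$. Since $\theta\ge\theta'$ and $\bar u\le M$,
\[
\theta\bar u(l)+(1-\theta)\bar u(r)\le\theta'\bar u(l)+(1-\theta')M\le\theta'u(l)+(1-\theta')u(z)+\beta .
\]
Hence $\Delta(\bar u+\psi)(l,t,r)\le\Delta u(l,t,z)+\beta+B$. The interval $(l,z)$ contains at least one point of $Z$ fewer than $(l,r)$, so \eqref{defect} is preserved.
\end{proof}

Let $z_i$ denote the target of an aligned step $i$, and define
\[
\varphi(t)=|1-t|+5\tau t,\qquad
\Phi_n(t)=\prod_{\substack{i<n\\ \text{aligned}}}\varphi(t/z_i)\prod_{\substack{i<n\\ \text{unaligned}}}(1+2\alpha_it).
\]
If $\lambda$ lies in the band of $t\in Z$, then $|1-\alpha_i\lambda|$ is at most the $i$th factor of $\Phi_n(t)$. For an unaligned step, this follows from $\lambda\le2t$. For an aligned step, $\alpha_i\lambda=\theta t/z_i$ with
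\[
1-5\tau\le e^{-2\tau}(1-2\tau)\le\theta\le e^{2\tau}(1+2\tau)\le1+5\tau .
\]
The usual argument therefore gives $\|g_n\|\le\|g_0\|\max_Z\Phi_n$. Under Property~L, the maximum can be replaced by a minimum, at a cost independent of $n$ and $N$.

\begin{theorem}[Minimum principle]\label{minp}
Assume Property~L, and let $D=m\big(2\beta+d\log(2\kappa/\tau)\big)$. Then for all $n$,
\[
\|g_n\|\le e^D\,\|g_0\|\,\min_{t\ge0}\Phi_n(t).
\]
\end{theorem}

\begin{proof}
Normalize $\|g_0\|=1$, fix $n$, and cut the last group at $n$. We go through the groups in order and update a function $u$ on $[0,\infty)$, starting from $u=0$. For an unaligned step of length $\alpha$, we add $\log(1+2\alpha t)$ to $u(t)$. For an aligned group of $\ell$ steps with target $z$, we set
\begin{equation}\label{upd}
u(t)\leftarrow\min\{u(t),\,u(z)+\beta\}+\ell\log\varphi(t/z).
\end{equation}
Each group forms one stage, with one exception. If $j=k-1$ in (L2), the aligned group and the step before it form a single stage, in which \eqref{upd} is applied first. We claim that after a stage ending at index $i$:
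\begin{enumerate}
\item[(i)] $u\le\log\Phi_i$, and $u$ is bounded below;
\item[(ii)] $\|\Pi_tg_i\|\le e^{u(t)}$ for all $t\in Z$;
\item[(iii)] $\|g_{j_0}\|\le e^{u(0)}$ for some index $j_0\le i$ at which a group starts;
\item[(iv)] $u$ satisfies \eqref{defect} with $B=d\log(1/\tau)$.
\end{enumerate}
All four hold initially. Statement (i) is preserved because truncation lowers $u$ and $\varphi\ge5\tau$. At a truncation, (L2) and (ii) give $\|g_j\|\le e^{u(z)+\beta}$. Hence truncation preserves (ii), and it preserves (iii) with $j_0=j$ whenever it lowers $u(0)$. The added terms vanish at $0$ and majorize the logarithms of the step multipliers on each band. Thus (ii) and (iii) hold at the end of the stage.

For (iv), the function $\log(1+2\alpha t)$ is concave, so adding it is harmless. The function $\psi(t)=\ell\log\varphi(t/z)$ is concave on each side of $z$. Moreover
\[
\frac{5\tau}2\le\frac{\varphi(t)}{1+t}\le2 .
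\]
So $\psi$ differs from a concave function by a function of oscillation at most $B$. Therefore $\Delta\psi\le B$, and Lemma~\ref{conc} applies.

At the end, take $l=0$ in \eqref{defect} and let $r\to\infty$. As $u$ is bounded below, we obtain
\[
u(0)\le u(t)+m(\beta+B)\le\log\Phi_n(t)+m(\beta+B).
\]
By (iii) and Lemma~\ref{stab}, $\log\|g_n\|\le u(0)+D_1$. Since $D=D_1+m(\beta+B)$, the theorem follows.
\end{proof}

We can now average $\log\Phi_n$ against any probability measure. Let $K\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Then $\rho_K=e^{-G(0)}$, where $G$ is the Green function of the complement of $K$ with pole at infinity \cite{DTT}. The balayage $\omega$ of the unit mass at $0$ onto $K$ is a probability measure on $K$ such that \cite[Section~II.4]{ST}
\begin{equation}\label{bal}
\int\log|1-t/z|\,d\omega(t)\ge\log\rho_K\quad(z\in\mathbb C\setminus\{0\}),\qquad\text{with equality for }z\in K .
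\end{equation}

\begin{theorem}\label{green}
Let $K$ be as above and let $\rho>\rho_K$.
\begin{enumerate}
\item[(a)] If $\tau$ is small enough in terms of $K,\rho$, and $d_2$ is large enough in terms of $K,\rho,\tau$, then MGCS satisfies
\[
\|g_n\|\le C\rho^n\|g_0\|\qquad(n\ge0)
\]
for every dimension, every $A$ with spectrum in $K$, and every starting point. The constant $C$ depends only on $K,\tau,d_2$.
\item[(b)] If $d_2$ is large enough in terms of $K,\rho$, then for every such problem MGCR satisfies $\limsup_n\|g_n\|^{1/n}\le\rho$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
The integral $\int\log\varphi(t/z)\,d\omega(t)$ is continuous in $z\in K$. By monotone convergence and \eqref{bal}, it decreases to $\log\rho_K$ as $\tau\downarrow0$. Dini's theorem makes the convergence uniform. Hence, for small $\tau$, the integral is at most $\log\rho'$ on $K$, where $\rho'=(\rho+\rho_K)/2$.

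Let $\kappa_K=\max K/\min K$. On $K$, each unaligned factor of $\Phi_n$ is at most $3\kappa_K$. Taking logarithms in Theorem~\ref{minp} and averaging against $\omega$ gives
\begin{equation}\label{avg}
\|g_n\|\le e^D\,(\rho')^n\,(3\kappa_K/\rho_K)^{n'}\,\|g_0\| .
\end{equation}
The numbers $p$ and $D$ are bounded by their values at $\kappa=\kappa_K$. For MGCS we have $n'\le p+pn/d_2$, so (a) follows.

For MGCR, put $J=\lceil\sqrt{d_2}\rceil$. The MG run from the start of a cycle is determined by the past. By Lemma~\ref{settle}(b), the conditional probability that it is stopped at an unsettled index is at most $p/J$. By the Azuma--Hoeffding inequality and the Borel--Cantelli lemma, such cycles have upper density at most $p/J$ almost surely. Consequently
\[
\limsup_{n\to\infty}\frac{n'}n\le\frac J{d_2}+\frac pJ .
\]
The right-hand side tends to $0$ as $d_2\to\infty$, so \eqref{avg} gives (b).
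\end{proof}

\begin{remark}
No Krylov method satisfies a bound as in (a) with $\rho<\rho_K$. Given $n$, Carath\'eodory's theorem provides a finitely supported measure on $K$ with the same moments as $\omega$ up to order $2n$. Take it as the spectral measure of $g_0$. By Jensen's inequality and \eqref{bal}, $\|P(A)g_0\|\ge\rho_K^n\|g_0\|$ for every real polynomial with $\deg P\le n$ and $P(0)=1$.

Note also that $\rho_K\to0$ when $K$ shrinks to the spectrum of a fixed matrix, as one sees from powers of its characteristic polynomial. For that matrix, the factor of MGCS can thus be made arbitrarily small for all starting points at once.
\end{remark}

Integrating against a power weight instead gives explicit parameters.

\begin{theorem}\label{rate}
Let $s=\frac12+\sqrt\tau$, and let $D$ be as in Theorem~\ref{minp}, with $d,\beta$ from Lemma~\ref{prop}. For every starting point and all $n$, we have $\|g_n\|\le e^{D-\gamma n}\|g_0\|$, where
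\[
\gamma=\frac1{4050}\min\Big\{\frac1{\kappa^{s}},\,\frac{d_2}{p\,\kappa^{2s}}\Big\}\quad\text{for MGCS},\qquad
\gamma=\frac1{70\,\kappa^s}\quad\text{for MGCP}.
\]
In particular, let $\kappa\ge e^5$ and $\tau=1/\log^2\kappa$. The number of matrix-vector products needed to reduce the gradient by a factor $\varepsilon$ is
\begin{align*}
&O\big(\sqrt\kappa\log(1/\varepsilon)+\kappa\log^9\kappa\big)&&\text{for MGCS with }d_2=\lceil p\sqrt\kappa\,\rceil,\\
&O\big(\sqrt\kappa\log(1/\varepsilon)+\sqrt\kappa\log^9\kappa\big)&&\text{for MGCP with }d_2=\lceil p\rceil,
\end{align*}
with absolute implied constants.
\end{theorem}

\begin{proof}
Scale so that $\lambda_1=1$, and put $H=D+\log(\|g_0\|/\|g_n\|)$. Lemma~\ref{stab} and Theorem~\ref{minp} give
\begin{equation}\label{two}
\sum_{i<n}\alpha_i\le2H,\qquad \log\Phi_n(t)\ge-H\quad(t\ge0).
\end{equation}
We estimate $\mathcal I=\int_0^\infty\log\Phi_n(t)\,st^{-s-1}dt$ from both sides, using $1/2<s\le0.7$. Integration by parts and Euler's beta integral give
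\begin{equation}\label{mellin}
\int_0^\infty\log|1+wt|\,st^{-s-1}dt=\frac{\pi\operatorname{Re}(w^s)}{\sin\pi s},\qquad|\arg w|<\pi .
\end{equation}
Take $w=-(1+\mathrm i\sqrt{5\tau})^2$. Then $|1+wt|\ge\max\{1+t\operatorname{Re}w,\,|w|t-1\}=\varphi(t)$, and
\[
\pi>s|\arg w|\ge\big(\tfrac12+\sqrt\tau\big)\big(\pi-2\sqrt{5\tau}\big)=\frac\pi2+\sqrt\tau\big(\pi-\sqrt5-2\sqrt{5\tau}\big)\ge\frac\pi2 .
\]
So each aligned step contributes at most $0$ to $\mathcal I$. For the unaligned steps we use \eqref{mellin} with $w=2\alpha_i$. Since $\alpha_i\le1$, the Cauchy--Schwarz inequality and \eqref{two} give
\[
\mathcal I\le\frac{2^s\pi}{\sin\pi s}\sum_{i\text{ unaligned}}\sqrt{\alpha_i}\le9\sqrt{n'H}.
\]

For the lower bound, split the integral into three parts. On $(0,1/2]$, an aligned factor is at least $1-t/z_i\ge e^{-2t/z_i}$, and $1/z_i\le\frac54\alpha_i$. Thus $\log\Phi_n(t)\ge-5tH$, and this part contributes at least $-5Hs/(1-s)\ge-12H$. By \eqref{two}, the interval $[1/2,4\kappa]$ contributes at least $-2H$. On $[4\kappa,\infty)$ every factor is at least $3$, so the last part contributes at least $n(4\kappa)^{-s}\log3\ge\frac25n\kappa^{-s}$. Altogether,
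\begin{equation}\label{master}
\tfrac25\,n\kappa^{-s}\le14H+9\sqrt{n'H}.
\end{equation}

For MGCP we have $n'=0$, and \eqref{master} gives $H\ge\gamma n$. For MGCS with $n\ge d_2$ we have $n'\le2pn/d_2$. One of the two terms on the right of \eqref{master} is at least $\frac15n\kappa^{-s}$, and in either case $H\ge\gamma n$. For $n<d_2$, Lemma~\ref{stab} gives $H\ge D-D_1\ge d_2\ge\gamma n$.

If $\tau=1/\log^2\kappa$, then $\kappa^s=e\sqrt\kappa$, $m=1+\log^3\kappa$ and $p=1+\log^5\kappa$. With the stated values of $d_2$, both methods have $1/\gamma=O(\sqrt\kappa)$. Moreover $D=O(\sqrt\kappa\log^9\kappa)$ for MGCS and $D=O(\log^9\kappa)$ for MGCP. In the latter case each probe costs $O(p)=O(d_2)$ products, so probing changes the total by a constant factor only.
\end{proof}

\begin{remark}
The proofs in this section use only $\lambda_N\le\kappa\lambda_1$. Any upper bound for the condition number may therefore be used to choose $\tau$ and $d_2$.
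\end{remark}

\section{Concluding remarks}\label{s5}

The steplengths of MGC and SDC suffice to approach the optimal Krylov factor, including the gain from spectral gaps. For long constant phases, the worst case depends on how the first phase ends. A fixed length allows the factor of steepest descent, whereas the test \eqref{test} or a random length brings the factor down to $\rho_K$ in the limit.

In \cite{ZM}, alignment and the ``decreasing together'' behavior of \cite{DY} are presented as two separate heuristics. Theorem~\ref{minp} connects them. Since $\beta$ affects only the prefactor, a step need not target the dominant component. It is enough that the targeted component be within a bounded factor of the whole gradient.

Our constants are large, and the results do not explain the performance of short cycles such as $d_1=d_2=4$. We have not run numerical experiments, and long constant phases can produce transient growth that matters in floating-point arithmetic. Theorem~\ref{slow} leaves open the behavior of fixed schedules for almost every starting point, and their worst case when $d_1$ grows with $\kappa$. We also do not know whether the additive term $\kappa\log^9\kappa$ can be reduced to nearly $\sqrt\kappa$ without discarding the MG iterates.

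\begin{thebibliography}{99}\small
\bibitem{Akaike} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11, 1959.
\bibitem{AN} V. Andrievskii and F. Nazarov. A simple upper bound for Lebesgue constants associated with Leja points on the real line. \emph{J. Approx. Theory}, 275:105699, 2022.
\bibitem{CR} D. Calvetti and L. Reichel. Adaptive Richardson iteration based on Leja points. \emph{J. Comput. Appl. Math.}, 71, 1996.
\bibitem{Dai} Y.-H. Dai. Alternate step gradient method. \emph{Optimization}, 52, 2003.
\bibitem{DY} Y.-H. Dai and Y.-X. Yuan. Analysis of monotone gradient methods. \emph{J. Ind. Manag. Optim.}, 1, 2005.
\bibitem{SDC} R. De Asmundis, D. di Serafino, W. W. Hager, G. Toraldo and H. Zhang. An efficient gradient method using the Yuan steplength. \emph{Comput. Optim. Appl.}, 59, 2014.
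\bibitem{SDA} R. De Asmundis, D. di Serafino, F. Riccio and G. Toraldo. On spectral properties of steepest descent methods. \emph{IMA J. Numer. Anal.}, 33, 2013.
\bibitem{DTT} T. A. Driscoll, K.-C. Toh and L. N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Rev.}, 40, 1998.
\bibitem{Gonzaga} C. C. Gonzaga. On the worst case performance of the steepest descent algorithm for quadratic functions. \emph{Math. Program.}, 160, 2016.
\bibitem{Gu} R. Gu. Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. arXiv:2609.25800, 2026.
\bibitem{LS} D. Li and R. Sun. On a faster $R$-linear convergence rate of the Barzilai--Borwein method. arXiv preprint, 2021.
\bibitem{Raydan} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.}, 13, 1993.
\bibitem{Reichel} L. Reichel. The application of Leja points to Richardson iteration and polynomial preconditioning. \emph{Linear Algebra Appl.}, 154--156, 1991.
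\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{YY} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.
\bibitem{Yuan} Y.-X. Yuan. A new stepsize for the steepest descent method. \emph{J. Comput. Math.}, 24, 2006.
\bibitem{ZPB} A. Zhigljavsky, L. Pronzato and E. Bukina. An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost. \emph{Optim. Lett.}, 7, 2013.
\bibitem{ZGY} Y. Zhou, R. Gu and Y.-X. Yuan. Structured spectral step-sizes and rebound-aware ordering for gradient methods. arXiv:2606.25311, 2026.
\bibitem{ZM} Q. Zou and F. Magoul\`es. Fast gradient methods with alignment for symmetric linear systems without using Cauchy step. arXiv:1909.01479, 2019.
\end{thebibliography}

\end{document}
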